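# Half-Delay Compensation in the $\mathcal L_1$ Adaptive Control Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input delay $\tau$ can be compensated in an $\mathcal L_1$ adaptive controller of bandwidth $k$ by inserting a delay $\hat\tau$ in the state predictor. We ask whether $\hat\tau$ must approximate $\tau$ when the delay is long. For the linear loop that generates the control input of the reference system, we determine the exact stability chart. It is star-shaped about the point $(-1/k,-1/k)$, and exactly two rays from this point are stable throughout the quadrant of nonnegative delays: $\hat\tau=\tau$ and $\hat\tau=(\tau-1/k)/2$. The second has half the tracking lag of the first, and lies in a stable channel whose width we find asymptotically. In the limit of large parameter uncertainty, mismatching the delays can at most double the input delay certified by the small-gain condition. The half-delay tuning approaches this factor for lightly damped desired dynamics. The classification of stable rays extends to all-pole filters with real poles and unit static gain, and to reduced actuator gain.

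## 1 Introduction

Most schemes for compensating an input delay place a copy of the delay inside the controller, following Smith [1]. Nguyen and Dankowicz [2] did so for the $\mathcal L_1$ adaptive controller [3], by delaying the input of its state predictor. Their proof perturbs the matched tuning $\hat\tau=\tau$ and certifies a band around it. Their numerical charts, however, show larger admissible input delays away from the identity line. This raises a question: *is matching the only way to stabilize a long input delay with this controller, and how much can a deliberate mismatch gain?*

The relevant characteristic function is also that of a Smith predictor with a wrong model delay. Sensitivity to small mismatch is treated in [4], and mismatch is known to improve performance in some cases [5]. Crossing curves and crossing directions for two delays are described in [6], and for Smith predictors in [7]. We use the triangle construction of [6]. Hale and Huang [8] described the stable region of a scalar equation with two delays under the assumption that it is connected. A recent study of filtered delay cancellation [9] proves stability in a cone of small mismatches and finds intricate crossing curves outside it.

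Rational delay ratios are known to be special. Stable rays through the origin of the delay space are characterized in [10], and the ratio $1:2$ is analyzed in [11]. Mahaffy and Busken [12] study the enlarged stability regions at ratios $1:m$. Levin and May [13] showed that $y_{j+1}=y_j-\mu y_{j+1-m}$ is asymptotically stable exactly when $0<\mu<2\sin\frac{\pi}{4m-2}$. This recursion is the infinite-bandwidth limit of our loop with actuator gain $\mu$ and $\tau=m\hat\tau$. The case relevant to [2], $\mu=1$ and $m=2$, is marginal, and we shall see that the ray $\tau=2\hat\tau$ does become unstable.

Our main observation is that the rays should be drawn from $(-1/k,-1/k)$. Along these rays, characteristic roots cross the imaginary axis only from left to right. This determines the whole chart, and shows that the shifted line $\tau=2\hat\tau+1/k$ is stable at every length. To our knowledge, neither the monotonicity nor this line has been noted before.

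Section 2 introduces the plant. Section 3 classifies the stable rays, derives the chart, and proves the sharp factor of two. Sections 4 and 5 carry the certified tunings over to the adaptive controller. Section 6 revisits the example of [2], and Section 7 concludes.

## 2 The Open-Loop Plant

As in [2], consider
$$\dot x(t)=A_mx(t)+b\big(u(t-\tau)+\theta^\top(t)x(t)+\sigma(t)\big),\qquad x(0)=x_0, \tag{1}$$
with $A_m$ Hurwitz, $b\ne0$, scalar input $u$, and constant delay $\tau\ge0$. The unknown parameters satisfy $|\theta(t)|\le\theta_b$ and $|\sigma(t)|\le\sigma_b$, where $|\cdot|$ is the Euclidean norm. The state should follow that of $\dot x_{\rm des}=A_mx_{\rm des}+by_d$, for a bounded continuous command $y_d$.

We write $\|\cdot\|_{\mathcal L_1}$ for the induced $\mathcal L_\infty$ gain. For a single-input system with impulse response $\phi$, it equals $\max_{|v|=1}\int|v^\top\phi|$. Put $H(s)=(s\mathbb I-A_m)^{-1}b$, $h(t)=e^{A_mt}b$, and
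$$V:=\|sH(s)\|_{\mathcal L_1}=\max_{|v|=1}\Big(|v^\top b|+\int_0^\infty|v^\top\dot h|\,dt\Big).$$

## 3 Nonadaptive Reference System

The reference system of [2] is (1) driven by $u_{\rm ref}=F(s)(\eta_{\rm ref}-y_d)$, where $\eta_{\rm ref}=\theta^\top x_{\rm ref}+\sigma$ and
$$F=-\frac1\Delta,\qquad \Delta(s)=1+\frac sk+e^{-\tau s}-e^{-\hat\tau s}. \tag{2}$$
Up to decaying initial-condition terms,
$$x_{\rm ref}-x_{\rm des}=HS\,(\eta_{\rm ref}-y_d),\qquad S(s):=1+e^{-\tau s}F(s)=\frac{1+s/k-e^{-\hat\tau s}}{\Delta(s)}. \tag{3}$$

We call a tuning $(k,\tau,\hat\tau)$ *stable* if $\Delta$ has no zero with $\operatorname{Re}s\ge0$. This is necessary for the reference input to be bounded for all bounded commands, since $\theta=0$ is admissible. A stable tuning is *certified* if it also satisfies the small-gain condition of [2],
$$\theta_bf<1,\qquad f:=\|HS\|_{\mathcal L_1}. \tag{4}$$
In that case $x_{\rm ref}$ and $u_{\rm ref}$ are bounded.

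### 3.1 Delay-dependent stability condition

In this subsection we allow a filter $1/Q(s)$ of any order and an actuator gain $\mu$:
$$\Delta(s)=Q(s)+\mu e^{-\tau s}-e^{-\hat\tau s},\qquad Q(s)=\prod_{j=1}^N(1+T_js),\qquad T_j>0. \tag{5}$$
Equation (2) is the case $N=1$, $T_1=1/k$, $\mu=1$. Define
$$T=\sum_jT_j,\qquad p=\tau+T,\qquad q=\hat\tau+T,\qquad E(s)=Q(s)e^{-Ts}.$$
For real $m>0$, let $\mathcal R_m=\{(\tau,\hat\tau)\in[0,\infty)^2:p=mq\}$. These are the rays from $(-T,-T)$, restricted to the quadrant.

**Theorem 1.** *Let $0<\mu\le1$ in (5).*

*(i) The stable points of each ray $\mathcal R_m$ form an initial segment of it, possibly empty.*

*(ii) Every point of $\mathcal R_m$ is stable if and only if $m$ is an integer and*
$$\mu\le2\sin\frac{\pi}{4m-2}.$$

*In particular, the half-delay line $\hat\tau=(\tau-T)/2$, $\tau\ge T$, is stable for every $\mu\in(0,1]$. For $\mu=1$, it and the identity line are the only rays $\mathcal R_m$ that are stable throughout.*

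The proof rests on two lemmas.

**Lemma 1.** *Let $\Delta=Q(s)+c_1e^{-\tau s}+c_2e^{-\hat\tau s}$, with real coefficients such that $|c_1|,|c_2|\le1$ and $1+c_1+c_2>0$. Every imaginary zero is simple, and moves strictly to the right as $(\tau,\hat\tau)$ moves outward along $\mathcal R_m$. If there is a zero in the closed right half-plane at one point of the ray, there is one in the open right half-plane at every later point.*

*Proof.* Moving outward replaces $(p,q)$ by $(\lambda p,\lambda q)$, so the zeros are those of
$$G(s,\lambda)=E(s)+c_1e^{-\lambda ps}+c_2e^{-\lambda qs}.$$
Let $s=i\omega$ be a zero at $\lambda=1$. Then $\omega\neq0$, because $\Delta(0)>0$. Put
$$\xi_1=-\frac{c_1e^{-ps}}{E(s)},\quad \xi_2=-\frac{c_2e^{-qs}}{E(s)},\quad M=p\xi_1+q\xi_2,\quad W=\sum_j\frac{T_j^2}{1+T_js}.$$
Since $E'/E=-sW$, we have $G_s=E(M-sW)$ and $G_\lambda=sEM$.

Fix $j$. The numbers $(1+T_js)\xi_1$ and $(1+T_js)\xi_2$ have modulus at most one, because $|E(i\omega)|\ge|1+iT_j\omega|$. Their real parts add up to one, because $\xi_1+\xi_2=1$. Both real parts are therefore nonnegative, and
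$$\operatorname{Re}\big[(1+T_js)M\big]\ge\min\{p,q\}>0.$$
Hence $M\ne0$, and
$$\operatorname{Re}\Big(-\frac{G_s}{G_\lambda}\Big)=\operatorname{Re}\Big(\frac WM-\frac1s\Big)=\sum_jT_j^2\operatorname{Re}\frac1{(1+T_js)M}>0.$$
Thus $G_s\ne0$ and $\operatorname{Re}(ds/d\lambda)>0$.

All zeros in the closed right half-plane lie in the compact set $|Q(s)|\le2$. They can therefore leave the open right half-plane only by reaching the imaginary axis from the right, which we have excluded. ∎

We next locate the imaginary zeros of (5). Let $\omega_1>0$ solve $|Q(i\omega_1)|=1+\mu$. There are no imaginary zeros of higher frequency. For $0<\omega\le\omega_1$, write
$$E(i\omega)=re^{-i\psi},\qquad r=|Q(i\omega)|>1,\qquad \psi=\sum_j\big(T_j\omega-\arctan T_j\omega\big)>0.$$
The equation $r=e^{-i\alpha}+\mu e^{i\beta}$ has two solutions modulo $2\pi$. In one, $\alpha,\beta\ge0$ are the angles adjacent to the side $r$ in the triangle with sides $r,1,\mu$. In the other, both signs are reversed. The two branches meet at $\omega_1$ and form an open arc $\mathcal A$. At its two ends, $\omega\to0$ and $(\alpha,\beta)\to\pm(\alpha_0,\beta_0)$, where
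$$\alpha_0=2\arcsin\frac\mu2\le\frac\pi3,\qquad \beta_0=\frac{\pi-\alpha_0}2\ge\frac\pi3.$$

The equation $\Delta(i\omega)=0$ reads $re^{-i\psi}=e^{-iq\omega}-\mu e^{-ip\omega}$. It holds exactly when, for a point of $\mathcal A$ and integers $l,n$,
$$p\omega=\psi-\beta+(2l+1)\pi,\qquad q\omega=\psi+\alpha+2\pi n. \tag{6}$$
We call such a pair $(p,q)$ a *crossing point*. For any $m$, it satisfies
$$\omega(p-mq)=(2l+1)\pi-2\pi mn-\chi_m,\qquad \chi_m:=(m-1)\psi+m\alpha+\beta. \tag{7}$$

**Lemma 2.** *On the branch $\alpha,\beta\ge0$, the angles $\alpha$ and $\beta$ decrease strictly with $\omega$, and $\psi+\alpha$ does not increase.*

*Proof.* For $\omega<\omega_1$, differentiating $r=e^{-i\alpha}+\mu e^{i\beta}$ and using the law of sines gives
$$\frac{d\alpha}{d\ln r}=-\cot\beta,\qquad \frac{d\beta}{d\ln r}=-\cot\alpha.$$
Both angles are acute, since $r$ is the longest side. The law of sines also gives $\sin\beta\le1/r$, so $\cot\beta\ge\sqrt{r^2-1}$. On the other hand,
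$$\frac{d\psi}{d\ln r}=\frac{\sum_jw_j\,T_j\omega}{\sum_jw_j},\qquad w_j=\frac{T_j^2\omega}{1+T_j^2\omega^2},$$
and each $T_j\omega$ is at most $\sqrt{r^2-1}$. Since $r$ increases with $\omega$, the claims follow. ∎

*Proof of Theorem 1.* Part (i) is contained in Lemma 1. For (ii), note that $\chi_m$ tends to $\pm\chi_m^0$ at the ends of $\mathcal A$, where
$$\chi_m^0=m\alpha_0+\beta_0=\frac\pi2+\Big(m-\frac12\Big)\alpha_0.$$
For an integer $m\geq1$, the stated bound on $\mu$ is equivalent to $\chi_m^0\le\pi$.

Suppose that $m$ is an integer and $\chi_m^0\le\pi$. By Lemma 2,
$$|\chi_m|\le(m-1)(\psi+|\alpha|)+|\alpha|+|\beta|<\chi_m^0\le\pi\quad\text{on }\mathcal A. \tag{8}$$
By (7), there is no crossing point with $p=mq$. The same holds for every smaller positive gain.

Now fix a point of $\mathcal R_m$. At gain zero, the only zero of $Q(s)-e^{-\hat\tau s}$ in the closed right half-plane is $s=0$. It is simple, and it moves with velocity $-1/q$ as the gain increases. The point is therefore stable for small positive gain. It remains stable up to gain $\mu$, since no zero meets the imaginary axis.

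In all other cases, there are arbitrarily large $n$, and integers $l$, with
$$|(2l+1)\pi-2\pi mn|<\chi_m^0.$$
If $m$ is an integer and $\chi_m^0>\pi$, take $l=mn$. If $m$ is not an integer, the fractional part of $mn$ lies in $[1/3,2/3]$ for infinitely many $n$. For these, the left side can be made at most $\pi/3$, which is less than $\chi_m^0$.

By the intermediate value theorem, (7) vanishes somewhere on $\mathcal A$. The resulting crossing point has $p=mq$ and $q\ge(2\pi n-\pi/3)/\omega_1$. For large $n$ it belongs to $\mathcal R_m$. ∎

**Remark 3.1.** For (2), the absence of imaginary zeros on $\mathcal R_2$ can be checked directly. With $z=e^{-iq\omega}$, a zero requires $E=z-z^2$. Then $|E|^2-1=1-z-\bar z$ and $E-1=z(1-z-\bar z)$, so $|E-1|=|E|^2-1=(\omega/k)^2$. This is impossible for $\omega\ne0$, because
$$|E(i\omega)-1|=|1+i\omega/k-e^{i\omega/k}|\le\tfrac12(\omega/k)^2. \tag{9}$$

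**Remark 3.2.** For $N=1$, Lemma 1 joins every stable point to a coordinate axis by a stable segment. On each axis there is a single delay, and its stable values form an interval containing zero [14]. This proves the connectedness assumed in [8] for $\dot y+a_0y+a_1y(t-\tau)+a_2y(t-\hat\tau)=0$ in the range $|a_1|,|a_2|\le a_0$, $a_0+a_1+a_2>0$.

### 3.2 The stability chart

From here on we return to (2), so that $p=\tau+1/k$ and $q=\hat\tau+1/k$. We measure $\omega$ in units of $k$. Now $\beta=\alpha$, and $\mathcal A$ is parametrized by $\alpha\in(-\pi/3,\pi/3)$, with
$$\omega=\sqrt{4\cos^2\alpha-1},\qquad\psi=\omega-\arctan\omega.$$
By Lemma 2, $|\psi\pm\alpha|\le\pi/3$. The crossing points with $p,q>0$ therefore lie on the curves
$$\mathcal C_{ln}:\qquad kp=\frac{\psi-\alpha+(2l+1)\pi}{\omega},\qquad kq=\frac{\psi+\alpha+2\pi n}{\omega},\qquad l,n\ge0. \tag{10}$$

As a function of $\alpha$, the sum $\psi+\alpha$ is strictly increasing for $\alpha\le0$, and nondecreasing for $\alpha\geq0$ by Lemma 2. The function $\psi-\alpha$ is its mirror image. Hence $p/q$ is strictly decreasing along the part of $\mathcal C_{ln}$ where $q>0$. Its range is
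$$I_{ln}=\Big(\frac{6l+2}{6n+1},\ \frac{6l+4}{6n-1}\Big),$$
with right endpoint $+\infty$ when $n=0$.

For $m\in I_{ln}$, let $\Lambda_{ln}(m)$ be the value of $kp$ at the unique point of $\mathcal C_{ln}$ with $p/q=m$. It is continuous in $m$. Define
$$\Lambda(m)=\min_{l,n:\ m\in I_{ln}}\Lambda_{ln}(m),\qquad d_*=\min_{0\le\alpha<\pi/3}\frac{\pi-2\alpha}{\omega}\approx1.4775.$$
The first minimum is $+\infty$ if no interval contains $m$. Otherwise it is attained, since only finitely many curves meet a bounded set. The proof of Theorem 1 shows that $\Lambda(m)=\infty$ exactly for $m=1,2$.

**Theorem 2.** *For the loop (2), the following hold.*

*(i) A tuning is stable if and only if $1+k\tau<\Lambda\big(\frac{1+k\tau}{1+k\hat\tau}\big)$.*

*(ii) Every stable tuning satisfies $\tau<2\hat\tau+\frac{\pi}{2k}$.*

*(iii) Put*
$$d=k|\tau-\hat\tau|,\qquad w=\frac{\sqrt3}{\pi}\,k^2\tau\Big(\tau-2\hat\tau-\frac1k\Big).$$
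*For every $\varepsilon\in(0,1)$ there is a $K$ such that, whenever $k\tau>K$,*

- *the tuning is stable if $d<d_*$ or $-5+\varepsilon<w<1-\varepsilon$;*
- *it is not stable unless $d<d_*+\varepsilon$ or $-5-\varepsilon<w<1+\varepsilon$.*

Thus a long delay admits two families of compensation delays. One is the familiar band about $\tau$, of asymptotic width $2d_*/k$. The other is a channel about $(\tau-1/k)/2$, of asymptotic width $\sqrt3\pi/(k^2\tau)$. The unshifted ray $\tau=2\hat\tau$ eventually leaves this channel.

*Proof.* Rescale time so that $k=1$.

(i) Every point of (10) has $p\ge2\pi/(3\sqrt3)>1$, and those with $n\ge1$ have $q>1$. On $\mathcal C_{l0}$, we have $q<1$ exactly when $\alpha<\arctan\omega$, that is, when $\alpha<\pi/4$. At $\alpha=\pi/4$ we have $\omega=1$ and $(p,q)=(1+\pi/2+2\pi l,\,1)$. Hence all crossing points with $0<p/q<1+\pi/2$ and $q>0$ correspond to positive delays.

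On the axis $\tau=0$, the function $\Delta=s+2-e^{-\hat\tau s}$ is always stable. On the axis $\hat\tau=0$, the function $\Delta=s+e^{-\tau s}$ is stable exactly for $\tau<\pi/2$ [14].

A ray with $m<1+\pi/2$ therefore starts at a stable point. It stays stable until its first crossing point and, by Lemma 1, is never stable again. A ray with $m\ge1+\pi/2$ starts at a point that is not stable, so it has no stable points. For such $m$, the point of $\mathcal C_{00}$ with $p/q=m$ has $q\le1$, so the inequality in (i) fails as well.

(ii) We must show that $p-2q<\pi/2-1$, and may assume $m=p/q>2$. By (i), the ray meets $\mathcal C_{00}$ beyond the given point. There $q>1$, so $\alpha>\pi/4$ and $\omega<1$. At that crossing point, (7) gives $p-2q=\kappa(\omega)/\omega$, where
$$\kappa(\omega)=\pi-\omega+\arctan\omega-3\arccos\frac{\sqrt{1+\omega^2}}2.$$
On $[0,1]$,
$$\kappa''(\omega)=\frac{3(3+\omega^4)}{(3+2\omega^2-\omega^4)^{3/2}}-\frac{2\omega}{(1+\omega^2)^2}\ge\frac98-1>0.$$
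Since $\kappa(0)=0$, convexity gives $\kappa(\omega)/\omega\le\kappa(1)=\pi/2-1$. The quantity $p-2q$ increases along the ray, which proves (ii).

(iii) We proceed in three steps.

*Step 1: other directions.* The function $\Lambda$ is upper semicontinuous, being a minimum of continuous functions on open intervals. It is therefore bounded on compact subsets of $(0,\infty)\setminus\{1,2\}$.

It is also bounded as $m\to0$. Indeed, the arc $|\alpha|\le\pi/4$ of $\mathcal C_{0n}$, $n\geq1$, has $p\le4\pi/3$ and covers the ratios
$$\frac{1+\pi/2}{2\pi n+1}\le m\le\frac{1+\pi}{2\pi n+1-\pi/2}.$$
Consecutive intervals overlap for large $n$. Finally, there are no stable points with $m\ge1+\pi/2$. Hence stable points with large $\tau$ have $m$ close to $1$ or to $2$.

*Step 2: $m$ near $1$.* By (7), every crossing point has $|p-q|\ge(\pi-2|\alpha|)/\omega\ge d_*$. The band $d<d_*$ contains the identity line and no crossing point, so it is stable.

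Let $\alpha_*$ attain the minimum defining $d_*$. On $\mathcal C_{nn}$,
$$m-1=\frac{\pi-2\alpha}{\psi+\alpha+2\pi n}.$$
As $m\downarrow1$, choose $n$ so that $2\pi n(m-1)\to\pi-2\alpha_*$. Then $m\in I_{nn}$ eventually, and the corresponding $\alpha$ tends to $\alpha_*$. So the ray has a crossing point with $p-q\to d_*$. As $m\uparrow1$, use $\mathcal C_{n-1,n}$ and $-\alpha_*$ in the same way. By (i), stable points with $m\to1$ have $d\le d_*+o(1)$.

*Step 3: $m$ near $2$.* Put $D=q(p-2q)=(m-2)q^2$. As $\alpha\to\pm\pi/3$, we have $|\alpha|=\pi/3-\omega^2/(2\sqrt3)+O(\omega^4)$ and $\psi=O(\omega^3)$. Therefore
$$\pm\pi-\chi_2=\pm\frac{\sqrt3}2\omega^2+O(\omega^3). \tag{11}$$
By (7) and (10), this gives two families of crossing points:

- On $\mathcal C_{00}$, as $\alpha\to\pi/3$, we have $m\downarrow2$, $q\omega\to\pi/3$ and $D\to\pi/(2\sqrt3)$.
- On $\mathcal C_{11}$, as $\alpha\to-\pi/3$, we have $m\uparrow2$, $q\omega\to5\pi/3$ and $D\to-5\pi/(2\sqrt3)$.

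No crossing point comes asymptotically earlier. To see this, take any sequence of crossing points with $m\to2$ and $D$ bounded. Then $|p-2q|=\sqrt{D(m-2)}\to0$. By (7), $\chi_2$ approaches an odd multiple of $\pi$. By (8), along a subsequence, $\alpha\to\pm\pi/3$ and that multiple is $\pm\pi$. Now (11) gives
$$D=\Big(\pm\frac{\sqrt3}2+o(1)\Big)q\omega,\qquad q\omega=2\pi n\pm\frac\pi3+o(1)>0.$$
For the upper sign, $q\omega\ge\pi/3+o(1)$. For the lower sign, $q\omega\ge5\pi/3+o(1)$.

Thus the value of $D$ at the first crossing point tends to $\pi/(2\sqrt3)$ as $m\downarrow2$, and to $-5\pi/(2\sqrt3)$ as $m\uparrow2$. Along each ray with $m\ne2$, $|D|$ is increasing. Moreover, $w=(\sqrt3/\pi)(\tau/q)D$, and $\tau/q\to2$ when $m\to2$ and $\tau\to\infty$. Since bounded $w$ and $\tau\to\infty$ force $m\to2$, both claims follow from (i) and Steps 1 and 2. ∎

### 3.3 Performance of the reference system

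By (3), $S(s)=qs+O(s^2)$. So $q=\hat\tau+1/k$ is the *tracking lag*: to first order in frequency, the command is delayed by $q$, and disturbances are transmitted in proportion to $q$.

The lag equals $\tau+1/k$ on the identity line, and exactly half of this on the half-delay line. Theorem 2(ii) shows that every stable tuning has
$$q>\frac\tau2+\frac{4-\pi}{4k}. \tag{12}$$
The infimum of the lag is therefore $\tau/2$. By (12) and Theorem 2(iii), it is approached only in the half-delay channel.

We now turn to condition (4). Let $\tau_1(\theta_b)$, $\tau_2(\theta_b)$ and $\tau_*(\theta_b)$ be the suprema of the input delays of certified tunings on $\mathcal R_1$, on $\mathcal R_2$, and anywhere, respectively. In each case the bandwidth is free.

**Theorem 3.** *For every fixed Hurwitz $A_m$ and $b\ne0$,*
$$\lim_{\theta_b\to\infty}\theta_b\tau_1=\frac1V,\qquad \limsup_{\theta_b\to\infty}\theta_b\tau_*\le\frac2V.$$
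*For every $\varepsilon>0$ there is an $M_\varepsilon$, independent of the plant, such that*
$$V>M_\varepsilon|b|\quad\Longrightarrow\quad\liminf_{\theta_b\to\infty}\theta_b\tau_2\ge\frac{2-\varepsilon}V.$$

The last hypothesis holds for sufficiently lightly damped oscillators. For $A_m=\begin{pmatrix}0&1\\-1&-2\zeta\end{pmatrix}$ and $b=(0,1)^\top$, evaluating $sH$ at $s=i$ gives $V\ge1/(2\zeta)$. The factor two is therefore sharp.

The upper bounds require an estimate that is uniform over all tunings.

**Lemma 3.** *Along any sequence of stable tunings with $f\to0$, we have $\liminf f/q\ge V$.*

*Proof.* For real $s>0$, write $S=U/(U+e^{-\tau s})$ with $U(s)=1+s/k-e^{-\hat\tau s}>0$. Since $|H(1)|S(1)\le f$, we get $U(1)\to0$. Hence $1/k\to0$ and $\hat\tau\to0$, and then $\tau\to0$ by (12). It follows that $S(s)/q\to s$ for every $s>0$.

Pass to a subsequence on which $f/q$ tends to its lower limit, which we may assume finite. Let $v$ attain the maximum defining $V$, and let $\phi$ be the impulse response of $HS$. The measures $q^{-1}v^\top\phi\,dt$ on $[0,\infty)$ have total variation at most $f/q$. A further subsequence converges weak-$*$ against $C_0[0,\infty)$.

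The limit has Laplace transform $s\,v^\top H(s)$. It is thus the measure $v^\top b\,\delta_0+v^\top\dot h\,dt$, whose total variation is $V$. Total variation is weak-$*$ lower semicontinuous, which proves the lemma. ∎

*Proof of Theorem 3.* Certified tunings have $f<1/\theta_b$, so Lemma 3 applies as $\theta_b\to\infty$. They also satisfy $\theta_b\tau\le(\tau/q)(q/f)$. We have $\tau/q<1$ on $\mathcal R_1$, and $\tau/q<2$ everywhere by (12). This gives both upper bounds.

On $\mathcal R_1$, the transfer function $S=1-e^{-\tau s}/(1+s/k)$ has a nonnegative step response with integral $q$. Hence $f\le Vq=V(\tau+1/k)$. Every $\tau<1/(V\theta_b)$ is therefore certified for large $k$, which proves the first limit.

On $\mathcal R_2$, fix $a=k\tau\ge1$, so that $q=\gamma\tau$ with $\gamma=(a+1)/(2a)$. The step response of $S$ has the form $e_a(t/\tau)$, where $e_a$ depends only on $a$. By Theorem 1 and $S(0)=0$, it decays exponentially. Thus $J_a:=\int|e_a|$ is finite, and $\int e_a=\gamma$.

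Put $\rho_\tau(t)=\tau^{-1}e_a(t/\tau)$. The factorization $HS=(sH)(S/s)$ gives
$$\phi/\tau=b\,\rho_\tau+\dot h*\rho_\tau.$$
As $\tau\to0$, the last term converges to $\gamma\dot h$ in $L^1$. Therefore $\limsup f/\tau\le J_a|b|+\gamma V$, and
$$\liminf_{\theta_b\to\infty}\theta_b\tau_2\ge\frac1{V\big(\gamma+J_a|b|/V\big)}.$$
Choose $a$ so that $\gamma$ is close to $1/2$, and then $M_\varepsilon$ so that $J_a/M_\varepsilon$ is small. ∎

**Remark 3.3.** The shorter lag has a cost. On $\mathcal R_2$, at the unscaled frequency $\omega_0=\pi/(3q)$, we have $S=(E-e^{-i\pi/3})/(E-1)$. By (9),
$$|S(i\omega_0)|\ge18(kq)^2/\pi^2-1.$$
For fixed $\tau$, then, $f$ grows at least like $k^2$ on this line. This is why the proof above keeps $k\tau$ fixed.

## 4 The Adaptive Controller with Delay Compensation

The controller of [2], with $\tilde x=\hat x-x$, is
$$\begin{aligned}
\dot u&=-k\big(u+\hat\theta^\top x+\hat\sigma-y_d\big),\qquad u(t)=0\ \text{ for }t\le0,\\
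\dot{\hat x}&=A_mx+A_{\rm sp}\tilde x+b\big(u(t-\hat\tau)+\hat\theta^\top x+\hat\sigma\big),\qquad\hat x(0)=x_0,\\
\dot{\hat\theta}&=\Gamma\,\mathrm{Proj}\big(\hat\theta,-x\,\tilde x^\top Pb\big),\qquad
\dot{\hat\sigma}=\Gamma\,\mathrm{Proj}\big(\hat\sigma,-\tilde x^\top Pb\big).
\end{aligned}\tag{13}$$
Here $A_{\rm sp}$ is Hurwitz and $A_{\rm sp}^\top P+PA_{\rm sp}=-\mathbb I$.

We use two standard properties of the projections [3]. They keep admissibly initialized estimates in compact sets that do not depend on $\Gamma$. They also satisfy $(\hat\theta-\theta)^\top(\mathrm{Proj}(\hat\theta,y)-y)\le0$ whenever $|\theta|\le\theta_b$, and likewise for $\hat\sigma$ with a chosen bound $\bar\sigma_b$.

## 5 Transient Performance

The transient bound in [2] is stated near the identity line. The same argument applies to every certified tuning, including those of Theorem 3, and we give it for completeness.

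**Theorem 4.** *Suppose that the tuning is certified, that $\theta$ and $\sigma$ have bounded derivatives, and that $\bar\sigma_b\ge\sigma_b+2(\|u_{\rm ref}\|_{\mathcal L_\infty}+1)$. Then, as $\Gamma\to\infty$, the solution of (1) and (13) satisfies*
$$\|x-x_{\rm ref}\|_{\mathcal L_\infty}+\|u-u_{\rm ref}\|_{\mathcal L_\infty}=O(\Gamma^{-1/2}).$$

*Proof.* Let $[0,t_1)$ be the maximal interval on which $|x-x_{\rm ref}|<1$ and $|u-u_{\rm ref}|<1$. The constants below do not depend on $\Gamma$ or $t_1$.

On this interval, $x$, $u$ and $\dot u$ are bounded. So $\bar\sigma(t)=\sigma(t)+u(t-\tau)-u(t-\hat\tau)$ is Lipschitz, and $|\bar\sigma|\le\bar\sigma_b$. The prediction error obeys
$$\dot{\tilde x}=A_{\rm sp}\tilde x+b\tilde\eta,\qquad\tilde\eta=(\hat\theta-\theta)^\top x+\hat\sigma-\bar\sigma.$$
For $Z=\tilde x^\top P\tilde x+(|\hat\theta-\theta|^2+|\hat\sigma-\bar\sigma|^2)/\Gamma$, the projection properties give, almost everywhere,
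$$\dot Z\le-|\tilde x|^2+\frac{C_1}\Gamma\le-\frac Z{\lambda_{\max}(P)}+\frac{C_2}\Gamma.$$
Since $Z(0)=O(1/\Gamma)$, we obtain $\tilde x=O(\Gamma^{-1/2})$.

Both $F$ and $sF=-k\big(1+(1+e^{-\tau s}-e^{-\hat\tau s})F\big)$ have finite gain. Hence $F\tilde\eta=|b|^{-2}Fb^\top(s\mathbb I-A_{\rm sp})\tilde x$ is also $O(\Gamma^{-1/2})$. With $\eta_\Delta=\theta^\top(x-x_{\rm ref})$, the control law gives
$$u-u_{\rm ref}=F\eta_\Delta+F\tilde\eta,\qquad x-x_{\rm ref}=HS\eta_\Delta+He^{-\tau s}F\tilde\eta.$$
By (4), both differences are $O(\Gamma^{-1/2})$ on $[0,t_1)$. For large $\Gamma$ they stay below $1/2$, so $t_1=\infty$. ∎

## 6 Numerical Example

For given $\tau$, the crossing values of $\hat\tau$ follow from (10) by solving scalar equations. No rational approximation of the delays is needed. The table gives rounded values at $\tau=0.15$ for the three bandwidths considered in [2]. These values are not used in any proof.

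| $k$ | Stable interval containing $\tau$ | Half-delay value | Stable interval containing it | Band width reported in [2] |
|---|---|---|---|---|
| 25 | $(0.049,\,0.217)$ | $0.055$ | the same interval | $0.135$ |
| 50 | $(0.119,\,0.180)$ | $0.065$ | $(0.063,\,0.077)$ | $0.068$ |
| 100 | $(0.135,\,0.165)$ | $0.070$ | $(0.069,\,0.073)$ | $0.053$ |

For $k=25$, the two tunings lie in one stable interval. At the higher bandwidths, an unstable gap separates them.

The last column refers to condition (4), so it cannot exceed the width of the stable interval containing $\tau$. For $k=50$ and $k=100$, those widths are $0.061$ and $0.030$, so the reported bands are too wide. The likely cause is the $(5,5)$ Padé approximant used in [2]. At $k=100$, the relevant crossings involve phase lags of more than $20$ radians, while the lag of that approximant never exceeds $5\pi$.

The simulation in [2] recovers tracking at $k=25$ and $\tau=0.07$ by taking $\hat\tau=0.02$. That value is far from the matched one, and close to the half-delay value $0.015$.

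## 7 Conclusion

The compensation delay need not approximate the input delay. For long delays, the loop (2) has exactly one other stable family of tunings, a narrow channel about $\hat\tau=(\tau-1/k)/2$. It halves the tracking lag, and no stable tuning has a lag of $\tau/2$ or less. For large uncertainty and sufficiently lightly damped desired dynamics, it nearly doubles the certified input delay, which is the most that any tuning can do in that limit.

The exact chart concerns the loop (2), and stability with parameter uncertainty is guaranteed only under the additional condition (4). The half-delay tuning also requires accurate knowledge of $\tau$ when $k\tau$ is large. We have not computed the constant $M_\varepsilon$, nor the optimal tuning for a given plant at finite $\theta_b$.
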